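# Rate-Optimal Adaptation to Smooth Drift in Nonstationary Reinforcement Learning with General Function Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Variation-budget bounds for nonstationary reinforcement learning (RL) charge for every change of the environment, even one that follows a predictable trend. We show that such trends are almost free under general value function approximation. Suppose that the sequence of environments is fixed in advance, and that the value class is Bellman complete in every episode and has bounded eluder dimension and covering number. We propose CPS-Restart, which needs no knowledge of the drift. Over $K$ episodes its dynamic regret is $\widetilde O(\sqrt K+KL_q^{1/(2q+1)})$ simultaneously for all orders $q\le\log_2K$, where $L_q$ is the average $q$-th order variation of the Bellman operators and polynomial factors in the horizon and the class complexity are omitted. The exponent is optimal for every fixed $q$, and analytic drift admits the stationary rate $\widetilde O(\sqrt K)$. We also prove that upper confidence bounds cannot certify this rate: under affine drift their cumulative gap can be forced to be $\Omega(K^{8/15})$. The guarantees are statistical, and the algorithm is not computationally efficient.**

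## I. Introduction

In reinforcement learning (RL), an agent learns to act in an unknown Markov decision process (MDP) from the trajectories it collects. When rewards and transitions change between episodes, the agent is judged by its dynamic regret, which compares it in each episode with that episode's optimal policy. A basic question is how much nonstationarity the agent can tolerate, and at what price.

Existing answers count switches or use a first-order variation budget. Let $K$ be the number of episodes and $L$ the average distance between consecutive MDPs. Under general function approximation, Feng et al. obtain regret of order $\sqrt K+KL^{1/4}$ with the UCB-type algorithm LSVI-Nonstationary [1] and the confidence-set algorithm SW-OPEA [2]. Both algorithms are given local variation budgets. For tabular and linear MDPs, Wei and Luo [3] obtain $\sqrt K+KL^{1/3}$ without this knowledge. As a function of $L$, that rate is optimal [4], [5].

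A first-order budget does not distinguish erratic change from a steady trend. If the environment moves along a straight line from one MDP to another, the bounds above are $K^{3/4}$ and $K^{2/3}$. In multi-armed bandits, smoother drift is known to allow better rates [10]–[12]. In a linear MDP one can try multiplying the features by polynomials in time. For a general value class, there are two obstacles.

First, the optimal values do not inherit the smoothness of the environment. Consider two steps, where the first draws $y\in[0,1]$ from a fixed unknown law $\nu$ and the second offers rewards $t/2$ and $y/2$, with $t=k/K$. The drift is affine and the value classes are one-dimensional. Yet the optimal value $\frac12\mathbb E_\nu\max\{t,y\}$ has second derivative $\nu/2$, so its possible time paths form a nonparametric family. Second, the eluder dimension controls extrapolation across state-action pairs at one time. It does not control extrapolation across state-action pairs and times together.

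We overcome both obstacles, and our contributions are as follows.

We propose CPS-Restart, which is based on chained posterior sampling (CPS). Assume per-episode completeness, bounded eluder dimension and covering number, and an MDP sequence fixed in advance. Then, up to polynomial factors in the horizon and the class complexity, the algorithm pays only $\widetilde O(\sqrt{|I|})$ per interval $I$ in the best partition of time into intervals where the Bellman operators are nearly polynomial (Theorem 1). It does not know this partition. The resulting rate is $\sqrt K+KL_q^{1/(2q+1)}$ for all orders $q\le\log_2K$ at once, and $\sqrt K$ for analytic drift (Corollary 1). For each fixed $q$, the dependence on $K$ and $L_q$ is optimal up to logarithmic factors (Theorem 3).

We further show that the usual optimistic argument cannot give this result. There is a class of polylogarithmic eluder dimension for which, under affine drift, any valid upper confidence bounds exceed the collected value by $\Omega(K^{8/15})$ in total (Theorem 4).

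Our main technical idea is to chain the Bellman targets through time. We write the optimal value function of an episode as a sum of increments along a dyadic tree. Level $\ell$ contains up to $2^\ell$ increments, each of size about $2^{-\ell/2}$. The *noise* in the sampled backup of an increment is equally small, so learning that backup costs about $2^{-\ell}$ in squared error. Each level therefore has parametric total cost, even though the path of optimal values is nonparametric.

### A. Related Work

**Dynamic Regret of Nonstationary MDPs:** Sliding windows, restarts and discounting have been analyzed for tabular MDPs [5], [6], for parametric MDPs [7], [8], and under general function approximation [1], [2]. Methods that need no prior knowledge appear in [3], [9]. These bounds depend on first-order variation or on switches. Forecasting of policy performance is proposed in [16]. We know of no earlier rate-optimal higher-order bound for MDPs with drifting transitions.

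**Higher-Order Drift:** Piecewise polynomial bandits are studied in [10]. For $\beta$-Hölder arm means, Jia et al. [11] prove the lower bound $K^{(\beta+1)/(2\beta+1)}$ for integer $\beta$ and match it for $\beta=2$. Suk [12] attains this rate adaptively for all $\beta$, and [13] treats a continuum of arms. These are the closest results to ours, and they have no state transitions. Higher-order variation also appears in online estimation [14] and online convex optimization [15].

**Related Techniques:** Posterior sampling with a preference for high values comes from [17], [18]. An inner regression for each Bellman target is used in [19]–[21]. Those guarantees depend on the size of a class containing the optimal value function, which here would be the whole time path. We also borrow chained exponential weights [22], the reduced noise of differences of value functions [23], [24], decoupling through the eluder dimension [25], [26], and randomly scheduled tests at all scales [3], [27].

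**Notation:** We write $[n]=\{1,\dots,n\}$, $z=(x,a)$ and $f^\vee(x)=\max_af(x,a)$. For a tuple $f=(f_1,\dots,f_H)$, let $\|f\|_\infty=\max_h\|f_h\|_\infty$. The notation $\widetilde O$ hides powers of $\log(KH/\delta)$, and $K\ge2$ throughout.

## II. Preliminaries

### A. Nonstationary MDPs

There are $K$ episodes of $H$ steps, with a finite action set and a fixed initial state $x_1$. Episode $k$ has transition kernels $P_h^k$ and mean rewards $r_h^k$. The sequence of MDPs is fixed before the interaction. Realized rewards lie in $[0,1/H]$, so values lie in $[0,1]$. Multiplying rewards, functions and regret by $H$ gives the scale used in [1].

In episode $k$ the agent selects a deterministic policy $\pi^k$, possibly at random, and observes its trajectory and rewards. Let $V_k^\pi$ be the value of $\pi$ at $x_1$ in that episode, let $V_k^*=\max_\pi V_k^\pi$, and let $Q^{*,k}$ be the optimal state-action value function. The dynamic regret is
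$$\text{D-Regret}(K)=\sum_{k=1}^K\big(V_k^*-V_k^{\pi^k}\big).$$

### B. Function Approximation

The agent is given $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where each $\mathcal F_h$ consists of $[0,1]$-valued functions of $z$. Set $\mathcal F_{H+1}=\{0\}$ and $\mathcal T_h^kf=r_h^k+P_h^kf^\vee$.

**Assumption 1** (Completeness). *$\mathcal T_h^k\mathcal F_{h+1}\subseteq\mathcal F_h$ for every $k$ and $h$.*

By backward induction, this implies $Q^{*,k}\in\mathcal F$.

**Assumption 2** (Covering). *Each $\mathcal F_h$ has a $1/K$-cover $\mathcal C_h\subseteq\mathcal F_h$ in the supremum norm with at most $N$ elements, where $N\ge2$.*

We write $\mathcal C=\prod_h\mathcal C_h$. Both assumptions are also made in [1]. We do not need its covering assumption on state-action pairs.

### C. Complexity Measures

**Definition 1** (Eluder dimension [28]). *$\dim_E(\mathcal F_h,\epsilon)$ is the largest length of a sequence $z_1,z_2,\dots$ for which there are $\eta\ge\epsilon$ and $g_t\in\mathcal F_h-\mathcal F_h$ with $\sum_{s<t}g_t(z_s)^2\le\eta^2<g_t(z_t)^2$ for all $t$.*

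Let $d\ge1$ be an upper bound on $\max_h\dim_E(\mathcal F_h,1/K)$.

We measure drift through the backups of *fixed* functions. With $\nabla$ the forward difference in $k$, the average variation of order $q$ is
$$L_q=\frac1K\sum_{k=1}^{K-q}\ \sup_{h,\ f\in\mathcal F_{h+1},\ z}\big|\nabla^q(\mathcal T_h^kf)(z)\big|.$$
Each summand is at most $\sup_{h,z}\big(|\nabla^qr_h^k(z)|+\|\nabla^qP_h^k(\cdot|z)\|_1\big)$. In particular, $L_1$ is bounded by the sum of the average budgets of [1].

**Definition 2** (Drift complexity). *A set $I\subseteq[K]$ is $p$-regular for a clock $(u_k)_{k\in I}$ of real numbers if, for all $h$, $f\in\mathcal F_{h+1}$ and $z$, some polynomial $\phi$ of degree at most $p$ satisfies*
$$|(\mathcal T_h^kf)(z)-\phi(u_k)|\le|I|^{-1/2}\quad\text{for all }k\in I.$$
*The clock is $u_k=k$ unless stated otherwise. The drift complexity $\Xi_p$ is the minimum of $\sum_s\sqrt{|I_s|}$ over partitions of $[K]$ into $p$-regular intervals $I_s$.*

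Singletons are regular, and so are subsets of regular sets.

## III. Posterior-Sampling-Type Algorithm

### A. Algorithm CPS-Restart

The algorithm has two parts. CPS learns on one regular set of episodes, and a restart mechanism removes the need to know where these sets are.

We allow CPS to receive feedback in only some episodes. The indicator $\chi_k$ of feedback is an independent coin with mean $\mu$. For $n=|I|$ and $p\ge1$, set
$$m=p+1,\qquad D=\lceil\log_22n\rceil,\qquad\iota=\ln(16KHN/\delta),\qquad b=65m\iota,$$
$$\sigma_\ell=27Hm^22^{-\ell/2},\qquad\tau_\ell=2(D+1)^2Hb\sigma_\ell^2,$$
$$\Gamma=2(D+1)H\iota\tau_0,\qquad\lambda=\sqrt{\frac{\mu\Gamma}{nHdD\ln K}}.$$

> **Algorithm 1** CPS
>
> **Input:** episodes $I$, clock $(u_k)$, degree $p$, feedback probability $\mu$, failure probability $\delta$.
>
> 1. Build the curves and cells. Set all scores $S_k$ to zero.
> 2. **For** each $k\in I$ in chronological order:
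>    - Draw a chain $c\sim\rho_k$ and propose its policy $\pi_c$.
>    - If $\chi_k=1$, observe a trajectory $(z_h^k,\tilde r_h^k)_{h\in[H]}$ of $\pi_c$. Compute all forecasts on it, and then update the forecasters.
>    - Set the score $S_k$ of every chain by (2).

**Curves and cells.** Let $\mathcal P$ be the space of functions $k\mapsto\phi(u_k)$ on $I$ with $\deg\phi\le p$. There are at most $m$ nodes $k_j\in I$ and functions $\psi_j\in\mathcal P$ such that $|\psi_j|\le1$ and $y=\sum_jy(k_j)\psi_j$ for all $y\in\mathcal P$. To find them, choose the nodes that maximize the absolute determinant of a basis of $\mathcal P$ and apply Cramer's rule. Define the class of curves
$$\mathcal G_h=\Big\{(k,z)\mapsto\sum_j\psi_j(k)g_j(z):\ g_j\in\mathcal C_h\Big\},\qquad|\mathcal G_h|\le N^m.$$

List $I$ as $\kappa_1,\dots,\kappa_n$ in nondecreasing clock order, and give $\kappa_i$ the position
$$\frac{i-1}{2n}+\frac1{4m^2}\sum_{i'<i}\sum_j|\psi_j(\kappa_{i'+1})-\psi_j(\kappa_{i'})|.$$
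In this order each $\psi_j$ has at most $p$ monotone runs, and hence total variation at most $2p$. All positions therefore lie in $[0,1)$.

For $0\le\ell\le D$, a *cell* of level $\ell$ is a nonempty set consisting of all episodes whose positions lie in one half-open dyadic interval of length $2^{-\ell}$. The cells form a tree with root $I$, at most two children per cell, and single episodes as leaves. A level-$\ell$ cell has at most $2^{D-\ell}\le4n2^{-\ell}$ episodes.

**Chained Bellman forecasts.** A *chain* is a sequence $c=(f^0,\dots,f^D)$ in $\mathcal C$ with $\|f^\ell-f^{\ell-1}\|_\infty\le\sigma_\ell$ for $\ell\ge1$. Its policy $\pi_c$ is greedy for $f^D$, and its claimed value is $V(c)=(f_1^D)^\vee(x_1)$. At step $h$ of episode $k$, it has targets
$$y^0=\tilde r_h^k+(f_{h+1}^0)^\vee(x_{h+1}^k),\qquad y^\ell=\big((f_{h+1}^\ell)^\vee-(f_{h+1}^{\ell-1})^\vee\big)(x_{h+1}^k)\quad(\ell\ge1).$$
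These satisfy $|y^\ell|\le\sigma_\ell$. Their conditional means $\bar y_{k,h}^\ell(c)$ given $z_h^k$ telescope:
$$\sum_{\ell=0}^D\bar y_{k,h}^\ell(c)=(\mathcal T_h^kf_{h+1}^D)(z_h^k).\tag{1}$$

We keep one forecaster for every level-$\ell$ cell, step $h$ and admissible pair $(f_{h+1}^{\ell-1},f_{h+1}^\ell)$. At level $0$ the pair is replaced by $f^0_{h+1}$. The forecaster predicts $y^\ell$ from $(k,z_h^k)$ on the feedback episodes of its cell. Its experts are $\mathcal G_h$ if $\ell=0$ and $\mathcal G_h-\mathcal G_h$ otherwise, clipped to $[-\sigma_\ell,\sigma_\ell]$. Its prediction $\hat y_{k,h}^\ell(c)$ is the average of the experts under weights proportional to $\exp(-\text{past squared loss}/(8\sigma_\ell^2))$.

**Multi-scale posterior.** After episode $k$, every chain receives the score
$$S_k(c)=\chi_k\sum_h\Big(f_h^D(z_h^k)-\sum_\ell\hat y_{k,h}^\ell(c)\Big)^2-\lambda V(c).\tag{2}$$
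For a leaf $v=\{k\}$, put $U_v=S_k$. For a cell $v$ of level $\ell$, define recursively
$$\Phi_v(c_{<\ell})=-\tau_\ell\ln\operatorname*{avg}_{f^\ell}e^{-U_v(c_{\le\ell})/\tau_\ell},\qquad U_v(c_{\le\ell})=\sum_{v'\text{ child of }v}\Phi_{v'}(c_{\le\ell})\quad(\ell<D).\tag{3}$$
The average is over all $f^\ell$ that extend the partial chain $c_{<\ell}$.

Let $v_0\supseteq\dots\supseteq v_D$ be the cells containing $k$. The law $\rho_k$ draws $f^0,\dots,f^D$ in turn, with probabilities proportional to $e^{-U_{v_\ell}(c_{\le\ell})/\tau_\ell}$ computed from the current scores.

**Restart mechanism.** A main copy of CPS is compared with fresh copies, called probes, which run on randomly marked subintervals. Put
$$\Lambda=\lfloor\log_2K\rfloor+1,\qquad\delta'=\frac{\delta}{14K^2},\qquad M=2\Lambda+\ln\frac1{\delta'}.$$
Every copy uses $\mu=1/\Lambda$ and failure probability $\delta'$. Let $C\sqrt n$ be the bound of Theorem 2 below for these parameters, enlarged if necessary so that $C\ge\Lambda\sqrt{2\ln(2/\delta')}$.

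> **Algorithm 2** CPS-Restart
>
> **Input:** number of episodes $K$, degree $p$, failure probability $\delta$.
>
> An epoch consists of consecutive blocks $B$ of lengths $2^j$, for $j=0,1,\dots$. In each block:
>
> 1. Start a main copy of CPS on $B$.
> 2. For every $i<j$, independently mark each dyadic subinterval $J$ of $B$ of length $2^i$ with probability $\sqrt{|J|/|B|}$. A marked interval gets its own probe, which is alive during $J$ until dropped.
> 3. In episode $k$, draw $i_k$ uniformly from $\{0,\dots,\Lambda-1\}$. If a probe of length $2^{i_k}$ is alive, play its proposal and give it the feedback. Otherwise play the main copy's proposal, and give it the feedback only if $i_k=j$. Let $G_k$ be the total reward.
> 4. For each live probe $J$, of length $2^i$, compute
> $$X_{J,k}=\Lambda\sum_{k'\in J,\,k'\le k}G_{k'}\big(\mathbb 1\{i_{k'}=i\}-\mathbb 1\{i_{k'}=j\}\big).$$
> Drop it if $X_{J,k}<-2C\sqrt{|J|}$. Raise an alarm if $k=\max J$ and $X_{J,k}>2C\sqrt{|J|}$.
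> 5. Once the block has raised more than $M$ alarms, start a new epoch.

An interval that extends past $K$ is truncated when given to CPS and when its regularity is considered. Elsewhere, $|J|$ and $|B|$ denote the untruncated lengths.

### B. Theoretical Guarantees

We now state the guarantees. The proofs are in the appendices.

**Theorem 1** (Dynamic regret of CPS-Restart). *Under Assumptions 1 and 2, for every $p\ge1$, with probability at least $1-\delta$,*
$$\text{D-Regret}(K)\le\widetilde O\big((Hp)^{5/2}\sqrt d\,\log N\big)\cdot\Xi_p.$$

The degree enters only polynomially, so one logarithmic choice serves all the cases below.

**Corollary 1.** *Under Assumptions 1 and 2, take $p=\lceil\log_2K\rceil$. With probability at least $1-\delta$, the dynamic regret is at most $\widetilde O(H^{5/2}\sqrt d\log N)$ times each of the following quantities.*

*(a) $\sqrt K+KL_q^{1/(2q+1)}$, for every integer $1\le q\le p+1$.*

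*(b) $\sqrt{(s+1)K}+A^{1/(2\beta+1)}K^{(\beta+1)/(2\beta+1)}$, if the drift is $\beta$-Hölder with constant $A$ apart from $s$ jumps, where $0<\beta\le p+1$.*

*(c) $\sqrt{(A+1)K}$, if the drift is analytic with constant $A$.*

In (b) and (c), we mean that $(\mathcal T_h^kf)(z)=F(k/K)$ for functions $F=F_{h,f,z}$ on $[0,1]$. In (b), there are $s+1$ intervals partitioning $[0,1]$, common to all $F$. On each of them, $F(t)$ is within $A|t-t'|^\beta$ of its Taylor polynomial of degree $\lceil\beta\rceil-1$ at any $t'$. In (c), $|F^{(q)}|\le q!A^q$ for all $q\ge1$.

The core of Theorem 1 is the following result for one regular set.

**Theorem 2** (Regret of CPS). *Under Assumptions 1 and 2, let $I$ have $n$ episodes and be $p$-regular for a clock known in advance. For an absolute constant $C_0$, with probability at least $1-\delta$,*
$$\sum_{k\in I}\mathbb E_{c\sim\rho_k}\big[V_k^*-V_k^{\pi_c}\big]\le C_0(Hp\ln K)^{5/2}\,\iota\,\sqrt{dn/\mu}.$$

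The clock need not move slowly. For example, episode $k$ may mix the rewards and kernels of two unknown MDPs with a known weight $u_k$ that oscillates arbitrarily. Under Assumptions 1 and 2 the regret is then of order $\sqrt K$, up to logarithmic factors, although the usual variation budget can be linear in $K$.

The next bound follows from the bump construction of [4], [11], [12].

**Theorem 3** (Lower bound). *For every integer $q\ge1$ there is $c_q>0$ such that the following holds. For any $L\in(0,1]$, any $K$ and any algorithm, some instance with $H=1$, two actions, $\mathcal F_1=[0,1]^2$ and $L_q\le L$ has expected dynamic regret at least $c_q(\sqrt K+KL^{1/(2q+1)})$.*

**Compare to LSVI-Nonstationary and SW-OPEA:** Suppose the environment changes by a constant amount over the $K$ episodes. The guarantees depend on $K$ as follows.

| Drift | [1], [2] | [3] (tabular, linear) | CPS-Restart |
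|---|---|---|---|
| Lipschitz | $K^{3/4}$ | $K^{2/3}$ | $K^{2/3}$ |
| $\beta$-Hölder, $\beta>1$ | $K^{3/4}$ | $K^{2/3}$ | $K^{(\beta+1)/(2\beta+1)}$ |
| Analytic | $K^{3/4}$ | $K^{2/3}$ | $K^{1/2}$ |

Our dependence on $H$ is worse than in [1], [2], and we do not claim optimality in $H$, $d$ or $\log N$. CPS also enumerates a cover of $\mathcal F$, so it does not address the computational aims of [1].

An optimistic analysis produces numbers $\overline V_k\ge V_k^*$ and bounds the regret by $\sum_k(\overline V_k-V_k^{\pi^k})$. Our last theorem shows that this sum can be polynomially larger than the achievable regret, however the numbers and policies are chosen.

**Theorem 4** (Limit of optimism). *There is an absolute constant $c>0$ such that, for all large $K$, the following exist:*

- *a class $\mathcal F$ with $H=1$, $|\mathcal F|\le K^2$, and eluder dimension $O(\log^{12}K)$ at every scale;*
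- *a family of environments satisfying Assumption 1, with mean rewards affine in $k$.*

*Suppose an algorithm announces numbers $\overline V_k$ with $\Pr(\overline V_k\ge V_k^*\text{ for all }k)\ge0.9$ in every environment of the family. Then in one of these environments, with probability at least $2/3$,*
$$\sum_k\big(\overline V_k-V_k^{\pi^k}\big)\ge cK^{8/15}.$$

On the same family, Theorem 1 gives regret $\widetilde O(\sqrt K)$.

## IV. Conclusion

We have shown that, for complete value classes of bounded eluder dimension and covering number, dynamic regret is controlled by how well the Bellman operators can be approximated by piecewise polynomials in time. CPS-Restart attains the optimal exponent for every fixed order of variation without knowing the drift. Valid upper confidence bounds cannot certify these rates in general. The optimal dependence on the horizon and the class complexity remains open, as does efficient computation for structured classes.

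## Appendix A: Auxiliary Results

We use three standard facts. The first two follow from exponential supermartingales, and the third from exp-concavity of the squared loss [29, Ch. 3].

**(F1)** Let $Z_k\in[0,1]$ be adapted, with conditional means $\bar Z_k$. Each of the following holds with probability at least $1-\delta$:
$$\sum Z_k\le2\sum\bar Z_k+\ln\tfrac1\delta,\qquad\sum\bar Z_k\le2\sum Z_k+2\ln\tfrac1\delta.$$

**(F2)** Let $\xi_k$ be martingale differences with conditional range of length at most $2\sigma$, let $a_k$ be predictable, and fix $\eta>0$. With probability at least $1-\delta$, for all $t$,
$$\sum_{k\le t}a_k\xi_k\le\frac{\eta\sigma^2}2\sum_{k\le t}a_k^2+\frac1\eta\ln\frac1\delta.$$

**(F3)** Suppose outcomes and the predictions of $E$ experts lie in $[-\sigma,\sigma]$. The exponentially weighted average with rate $1/(8\sigma^2)$ has cumulative squared loss at most that of any expert plus $8\sigma^2\ln E$.

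The next inequality is essentially contained in [25], [26]. We give a direct proof.

**Lemma 1** (Decoupling). *Let $(g,z)$ be jointly distributed with $g\in\mathcal F_h-\mathcal F_h$, and let $z'$ be an independent copy of $z$. For every $\gamma>0$,*
$$\mathbb E|g(z)|\le\gamma\,\mathbb Eg(z')^2+\frac{4d\ln K}\gamma+\frac1K.$$

*Proof.* Write $\|g\|^2=\mathbb E_{z'}g(z')^2$. Fix $\eta\ge1/K$, and let $\alpha$ be the probability of the event $\{|g(z)|>\eta,\ \gamma\|g\|^2\le\eta\}$.

Draw $t=\lfloor\gamma\eta/2\rfloor+1$ independent copies $(g_i,z_i)$. Given that copy $i$ satisfies the event, Markov's inequality gives $\sum_{j\ne i}g_i(z_j)^2\le\eta^2$ with probability at least $1/2$. The indices with both properties form a sequence as in Definition 1, so there are at most $d$ of them. Hence $t\alpha/2\le d$, and $\alpha\le4d/(\gamma\eta)$. Therefore
$$\Pr(|g(z)|>\eta)\le\frac{4d}{\gamma\eta}+\Pr(\gamma\|g\|^2>\eta).$$
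Integrating over $\eta\in[1/K,1]$ proves the claim. ∎

## Appendix B: Proof of Theorem 2

**Lemma 2** (Optimal chains). *For every $f\in\mathcal F_{h+1}$, some curve in $\mathcal G_h$ is uniformly within $3m/\sqrt n$ of $(k,z)\mapsto(\mathcal T_h^kf)(z)$. Moreover, the cells can be labeled by functions $f^v\in\mathcal C$ so that, for every $k\in I$, the labels of the cells containing $k$ form a chain $c_k^*$ whose last element is within $1/K$ of $Q^{*,k}$.*

*Proof.* By completeness, we can choose $g_j\in\mathcal C_h$ within $1/K$ of $\mathcal T_h^{k_j}f$. Fix $z$ and let $\phi$ be the polynomial of Definition 2. Interpolation reproduces $\phi(u_k)$ exactly and $|\psi_j|\le1$. The error of $\sum_j\psi_j(k)g_j(z)$ is thus at most $n^{-1/2}+m(n^{-1/2}+1/K)\le3m/\sqrt n$.

Let $k,k'$ lie in one level-$\ell$ cell. Then $\sum_j|\psi_j(k)-\psi_j(k')|\le4m^22^{-\ell}$. Also $n^{-1/2}\le2\cdot2^{-\ell/2}$, because $2^D<4n$. Hence
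$$\|\mathcal T_h^kf-\mathcal T_h^{k'}f\|_\infty\le4m^22^{-\ell}+6m/\sqrt n\le16m^22^{-\ell/2}.$$
Bellman operators are nonexpansive, so backward induction gives $\|Q^{*,k}-Q^{*,k'}\|_\infty\le16Hm^22^{-\ell/2}$.

Label each cell by an element of $\mathcal C$ within $1/K$ of $Q^{*,k}$ for one of its episodes $k$. The labels of a level-$\ell$ cell and its parent then differ by at most $16\sqrt2Hm^22^{-\ell/2}+2/K\le\sigma_\ell$. ∎

**Lemma 3** (Forecast errors). *With probability at least $1-\delta/2$, every forecaster satisfies $\sum(\hat y-\bar y)^2\le b\sigma_\ell^2$, where $\ell$ is its level and the sum is over the feedback episodes of its cell.*

*Proof.* By Lemma 2, some expert $g$ has $|g-\bar y|\le6m/\sqrt n$ throughout. Clipping preserves this, since $|\bar y|\le\sigma_\ell$. The cell has at most $4n2^{-\ell}$ episodes, so
$$3\sum(g-\bar y)^2\le432m^22^{-\ell}\le\sigma_\ell^2.$$
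There are at most $N^{2m}$ experts. Expanding the squares in (F3) gives
$$\sum(\hat y-\bar y)^2\le\sum(g-\bar y)^2+2\sum(\hat y-g)(y-\bar y)+16m\sigma_\ell^2\ln N.$$
Apply (F2) with $\eta=1/(8\sigma_\ell^2)$, and take a union bound over the at most $8KHN^2$ forecasters. The middle term on the right is then at most
$$\tfrac12\sum(\hat y-\bar y)^2+\tfrac12\sum(g-\bar y)^2+16\iota\sigma_\ell^2.$$
Rearranging yields $\sum(\hat y-\bar y)^2\le(1+32m\ln N+32\iota)\sigma_\ell^2\le b\sigma_\ell^2$. ∎

Lemma 3 concerns fixed targets, whereas the sampled chain changes in every episode. To bridge this gap, we analyze an ideal posterior that is also charged for the unobserved forecast errors. Let $R_k(c)$ be the vector with the $H(D+2)$ coordinates
$$\chi_k\Big(f_h^D(z_h^k)-\sum_\ell\hat y_{k,h}^\ell(c)\Big)\quad\text{and}\quad\chi_k\big(\hat y_{k,h}^\ell(c)-\bar y_{k,h}^\ell(c)\big),$$
where $h\in[H]$ and $0\le\ell\le D$. The ideal score is $\widetilde S_k(c)=\|R_k(c)\|_2^2-\lambda V(c)$. Define $\widetilde U,\widetilde\Phi,\widetilde\rho_k$ from the ideal scores by (3), using the data actually collected. The law $\widetilde\rho_k$ is determined before episode $k$. We write $\widetilde{\mathbb E}_k$ for expectation over $c\sim\widetilde\rho_k$.

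**Lemma 4** (Comparison). *On the event of Lemma 3, $\frac12\widetilde\rho_k\le\rho_k\le2\widetilde\rho_k$ for all $k$.*

*Proof.* Fix a time. For a level-$\ell$ cell $v$, let $a_v(c_{<\ell})$ be the sum of the squared forecast errors of levels below $\ell$, over all steps and all past feedback episodes of $v$. We claim that
$$0\le\widetilde U_v-U_v-a_v\le(D-\ell+1)Hb\sigma_\ell^2.\tag{4}$$
For a leaf, this is Lemma 3. The map from $U_v$ to $\Phi_v$ is monotone and commutes with adding terms that do not depend on $f^\ell$. Thus (4) implies the same bounds for $\widetilde\Phi_v-\Phi_v-a_v$.

Now sum over the at most two children $v$ of a cell $w$ of level $\ell-1$. The difference $\sum_va_v-a_w$ is the sum of the squared level-$(\ell-1)$ errors in $w$, so it lies in $[0,Hb\sigma_{\ell-1}^2]$. Since $2\sigma_\ell^2=\sigma_{\ell-1}^2$, claim (4) follows for $w$.

The term $a_v$ cancels when the law of $f^\ell$ is normalized. By (4) and the choice of $\tau_\ell$, the actual and ideal conditional probabilities are within a factor $e^{1/(2(D+1))}$ of each other. The product over all levels is at most $e^{1/2}<2$. ∎

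**Lemma 5** (One update). *When the ideal score of leaf $k$ changes from $0$ to $\widetilde S_k$, the root value $\widetilde\Phi_I$ changes by at least*
$$\tfrac12\widetilde{\mathbb E}_k\|R_k\|_2^2-\lambda\widetilde{\mathbb E}_kV-\lambda^2/8.$$

*Proof.* Consider two chains with the same $c_{<\ell}$. We have $\sum_{\ell'\ge\ell}\sigma_{\ell'}\le3.5\sigma_\ell$. Hence their last elements differ by at most $7\sigma_\ell$, and so do their summed forecasts. Their level-$\ell'$ error coordinates agree for $\ell'<\ell$ and differ by at most $4\sigma_{\ell'}$ otherwise. It follows that both $\|R_k\|_2$ and $V$ differ by at most $\omega_\ell$, where
$$\omega_\ell^2=(14^2+32)H\sigma_\ell^2.$$
Since $b\ge360$ and $D\ge1$, we have $\omega_\ell^2/\tau_\ell\le1/(4(D+1))$.

Write $\mathsf S_\tau[Y]=-\tau\ln\mathbb Ee^{-Y/\tau}$. By (3), the change at the root is $\Delta_0$, where
$$\Delta_{D+1}=\widetilde S_k,\qquad\Delta_\ell(c_{<\ell})=\mathsf S_{\tau_\ell}[\Delta_{\ell+1}],$$
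and the expectation is over $f^\ell\sim\widetilde\rho_k(\cdot|c_{<\ell})$.

If $Y_1\ge0$ and $Y_2$ has range of length at most $w$, then
$$\mathsf S_\tau[Y_1+Y_2]\ge\mathsf S_{\tau/2}[Y_1]+\mathsf S_{\tau/2}[Y_2]\ge\mathbb E[Y_1+Y_2]-\frac{\mathbb EY_1^2+w^2/4}\tau.\tag{5}$$
The first step is Cauchy–Schwarz. The second uses $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and Hoeffding's lemma.

Fix $c_{<\ell}$, and put $X=\widetilde{\mathbb E}_k[\|R_k\|_2^2\mid c_{\le\ell}]$ and $Y=\widetilde{\mathbb E}_k[V\mid c_{\le\ell}]$. Let $r$ be the minimum of $\|R_k\|_2$ over extensions of $c_{<\ell}$. Then $\sqrt X=r+u$ with $0\le u\le\omega_\ell$.

For $\alpha\in[0,1]$, apply (5) with $Y_1=\alpha u^2$, $Y_2=\alpha r^2+2\alpha ru-\lambda Y$ and $w=\omega_\ell(2r+\lambda)$. Since $\mathbb Eu^2+r^2\le\mathbb EX$,
$$\mathbb EY_1^2+w^2/4\le\omega_\ell^2\big(\mathbb Eu^2+2r^2+\lambda^2/2\big)\le\omega_\ell^2\big(2\mathbb EX+\lambda^2/2\big).$$
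Consequently,
$$\mathsf S_{\tau_\ell}[\alpha X-\lambda Y]\ge\Big(\alpha-\frac1{2(D+1)}\Big)\mathbb EX-\lambda\mathbb EY-\frac{\lambda^2}{8(D+1)}.$$
Start from $\alpha=1$ and apply this for $\ell=D,\dots,0$, using the monotonicity of $\mathsf S_\tau$. ∎

*Proof of Theorem 2.* We work on the event of Lemma 3. Let $\mathcal E_{k,h}^c=f_h^D-\mathcal T_h^kf_{h+1}^D$, which belongs to $\mathcal F_h-\mathcal F_h$. By (1), $\chi_k\mathcal E_{k,h}^c(z_h^k)$ is the sum of the $D+2$ step-$h$ coordinates of $R_k(c)$.

*Step 1: the potential.* Initially $\widetilde\Phi_I=0$. At the end, keep only the label $f^v$ of Lemma 2 in each average in (3). Each average has at most $N^H$ terms, and the values $\tau_\ell$ of the cells of one level sum to at most $\tau_0$. Hence
$$\widetilde\Phi_I\le\sum_k\widetilde S_k(c_k^*)+(D+1)\tau_0H\ln N.$$

The chains $c_k^*$ use one fixed forecaster per cell and step. By Lemma 3, their squared forecast errors total at most $(D+1)Hb\sigma_0^2$. Their Bellman residuals are at most $2/K$ in absolute value. By Cauchy–Schwarz,
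$$\sum_k\|R_k(c_k^*)\|_2^2\le(D+3)(D+1)Hb\sigma_0^2+4(D+2)H/K\le2\tau_0.$$
Also $V(c_k^*)\ge V_k^*-1/K$. Summing Lemma 5 over $k$ now gives
$$\sum_k\Big(\tfrac12\widetilde{\mathbb E}_k\|R_k\|_2^2+\lambda\widetilde{\mathbb E}_k[V_k^*-V(c)]\Big)\le\Gamma+\lambda+n\lambda^2/8.\tag{6}$$

*Step 2: from observed to expected residuals.* Let $W_k=\sum_h\mathbb E\,\mathcal E_{k,h}^c(z_h')^2$. Here $c,c'\sim\widetilde\rho_k$ are independent, and $(z_h')$ is a trajectory of $\pi_{c'}$ in episode $k$. Define
$$Z_k=\chi_k\sum_h\widetilde{\mathbb E}_k\,\mathcal E_{k,h}^c(z_h^k)^2\in[0,H].$$
Then $Z_k\le(D+2)\widetilde{\mathbb E}_k\|R_k\|_2^2$. By Lemma 4, the conditional mean of $Z_k$ is at least $\mu W_k/2$. Outside a further event of probability $\delta/2$, (F1) gives
$$\sum_kW_k\le\frac4\mu\Big((D+2)\sum_k\widetilde{\mathbb E}_k\|R_k\|_2^2+H\iota\Big).\tag{7}$$

*Step 3: regret.* Since $\pi_c$ is greedy for $f^D$, telescoping along its trajectory gives
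$$V(c)-V_k^{\pi_c}=\sum_h\mathbb E^{\pi_c}\mathcal E_{k,h}^c(z_h).$$
Apply Lemma 1 to each $(k,h)$ with $\gamma=\mu/(8(D+2)\lambda)$. Then use (7) and (6):
$$\begin{aligned}\sum_k\widetilde{\mathbb E}_k[V_k^*-V_k^{\pi_c}]&\le\sum_k\widetilde{\mathbb E}_k[V_k^*-V(c)]+\gamma\sum_kW_k+\frac{4nHd\ln K}\gamma+H\\&\le\frac{2\Gamma}\lambda+1+H+\frac{n\lambda}8+\frac{32(D+2)nHd\lambda\ln K}\mu.\end{aligned}$$
By the choice of $\lambda$, this is $O(\sqrt{\Gamma nHdD\ln K/\mu})$, where $\Gamma=O(D^3H^4m^5\iota^2)$ and $D=O(\ln K)$.

Finally, $V_k^*-V_k^{\pi_c}\ge0$. Lemma 4 therefore lets us replace $\widetilde\rho_k$ by $\rho_k$ at the cost of a factor $2$. ∎

## Appendix C: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Fix a partition $(I_s)$ attaining $\Xi_p$. Condition on the history before a block $B$ of length $n$.

*Step 1: a good event.* Draw all indices $i_k$ of the block in advance. For every dyadic $J\subseteq B$, including $B$, generate a complete run of CPS on $J$ that receives feedback exactly when $2^{i_k}=|J|$. The MDPs are fixed in advance, so the actual copies can be coupled to initial segments of these runs. The marks are independent of the runs.

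Let $g_k(J)\in[0,1]$ be the expected suboptimality of the proposal of run $J$ in episode $k$. Let $\mathrm{Reg}(J)=\sum_{k\in J}g_k(B)$ be the regret of the *main* copy on $J$. Call $J$ *heavy* if $\mathrm{Reg}(J)>4C\sqrt{|J|}$. For a family $\mathcal J$ of proper dyadic subintervals, let $w(\mathcal J)=\sum_{J\in\mathcal J}\sqrt{|J|/n}$ be its expected number of marks.

The following statements hold together with probability at least $1-7K\delta'$.

1. Every regular dyadic $J$ has $\sum_{k\in J}g_k(J)\le C\sqrt{|J|}$.
2. Every $X_{J,k}$ is within $C\sqrt{|J|}$ of $\sum_{k'\in J,\,k'\le k}(g_{k'}(B)-g_{k'}(J))$.
3. The family $\mathcal J_0=\{J\ne B:\mathrm{Reg}(J)>C\sqrt{|J|}\}$ has at most $2w(\mathcal J_0)+\ln(1/\delta')$ marks. The analogous bound holds for the family of intervals of each fixed length.
4. For every $t\in B$, let $\mathcal H_t$ be the family of heavy regular dyadic intervals that end before $t$. Then $w(\mathcal H_t)$ is at most twice its number of marks plus $2\ln(1/\delta')$.

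Statement 1 is Theorem 2, and Statement 2 follows from (F2). Statements 3 and 4 follow from (F1) after conditioning on the runs. There are at most $K$ blocks, so all four hold in every block with probability at least $1-\delta/2$.

*Step 2: a regular block causes no restart.* If $B$ is regular, Statement 1 gives
$$w(\mathcal J_0)\le\sum_J\frac{\mathrm{Reg}(J)}{C\sqrt n}\le\Lambda.$$
By Statement 2, every alarm comes from a marked interval of $\mathcal J_0$. By Statement 3, there are at most $M$ alarms.

*Step 3: the main copy in any block.* Let $B'$ be the part of $B$ that is played, and let $t$ be its last episode. By Statements 1 and 2, a probe on a regular interval is never dropped, and it raises an alarm if the interval is heavy. At most $M$ alarms occur before $t$. Statement 4 thus gives $w(\mathcal H_t)\le4M$.

Split each $I_s\cap(B'\setminus\{t\})$ into dyadic intervals, at most two of each length. These are regular, and the square roots of their lengths sum to at most $7\sqrt{|I_s\cap B'|}$. Halve heavy intervals repeatedly until none remains. This terminates because singletons are not heavy.

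Every resulting interval is either one of the initial intervals or a half of some $J\in\mathcal H_t$. The resulting halves of such a $J$ contribute at most $8C\sqrt{|J|/2}\le6C\sqrt{|J|}$. Therefore
$$\mathrm{Reg}(B')\le1+28C\sum_s\sqrt{|I_s\cap B'|}+24CM\sqrt n.\tag{8}$$

*Step 4: the probes.* Given the past and the marks, the expected regret in episode $k$ is
$$g_k(B)+\frac1\Lambda\sum_{J\text{ alive}}\big(g_k(J)-g_k(B)\big).$$
A probe has $X_{J,k}\ge-2C\sqrt{|J|}$ before its last live episode. By Statement 2, its terms $g_k(J)-g_k(B)$ sum to at most $3C\sqrt{|J|}+1\le4C\sqrt{|J|}$. By Statement 3, at most $2\sqrt{n/2^i}+\ln(1/\delta')$ probes have length $2^i$. All probes together thus add at most $4CM\sqrt n$ to (8).

An epoch $E$ has at most $\Lambda$ blocks, whose lengths double and are at most $|E|$. Also $\sqrt{|E|}\le\sum_s\sqrt{|I_s\cap E|}$. The conditional expected regrets in $E$ therefore sum to
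$$O\Big(CM\sum_s\sqrt{|I_s\cap E|}\Big).$$

*Step 5: counting epochs.* Let $e=\max I_s$. Suppose consecutive epochs start at $a<a'$, both in $I_s$, and the first ends in its block of length $2^j$. Then $a'\ge a+2^j$. By Step 2 that block is not contained in $I_s$, so $e-a+1<2^{j+1}$. Hence
$$e-a'+1<(e-a+1)/2.$$
Thus at most $\Lambda+1$ epochs meet $I_s$. By Cauchy–Schwarz, the conditional expected regrets of all episodes sum to $O(CM\sqrt\Lambda\,\Xi_p)$. Applying (F1) with failure probability $\delta/2$ bounds the dynamic regret by the same order. ∎

*Proof of Corollary 1.* A partition into $S$ regular intervals gives $\Xi_p\le\sqrt{SK}$.

(a) Let $y$ be a sequence on an interval that starts at $a$, and let $\phi$ be the polynomial of degree at most $q-1$ interpolating its first $q$ values. Newton's formula states that
$$y(k)-\phi(k)=\sum_{i=a}^{k-q}\binom{k-i-1}{q-1}\nabla^qy(i).$$
Choose maximal regular intervals $I_1,\dots,I_S$ greedily from the left. Let $\theta_s$ be the part of the sum $KL_q$ with indices in $I_s$.

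For $s<S$, adding one episode to $I_s$ destroys regularity. The enlarged interval has at most $2|I_s|$ episodes, so Newton's formula gives $(2|I_s|)^{q-1/2}\theta_s>1$. Raise this to the power $2/(2q+1)$, sum over $s$, and apply Hölder's inequality:
$$S-1\le(2K)^{\frac{2q-1}{2q+1}}(KL_q)^{\frac2{2q+1}}\le2KL_q^{\frac2{2q+1}}.$$

(b) Put $n_0=(K^\beta/A)^{2/(2\beta+1)}$. An interval of at most $\max\{1,n_0\}$ episodes inside one smooth piece is regular. Hence $S\le s+1+2K/n_0$ intervals suffice.

(c) Split $[0,1]$ into at most $2A+1$ intervals of length at most $1/(2A)$. On each, the Taylor remainder of degree $p$ is at most $2^{-(p+1)}\le K^{-1/2}$. ∎

## Appendix D: Proof of Theorem 3

Define
$$\varphi(t)=(4t(1-t))^{q+1},\qquad n=1+\lceil L^{-2/(2q+1)}\rceil,\qquad\epsilon=\frac{n^{-1/2}}{8+\max_{[0,1]}|\varphi^{(q)}|}.$$
Rewards are Bernoulli, and the first action has mean $1/2$. Suppose $n\le K$. In each of $\lfloor K/n\rfloor$ blocks of length $n$, the second action has mean $1/2\pm\epsilon\varphi(i/n)$ in the $i$-th episode of the block. The signs are independent and uniform across blocks. In any remaining episodes its mean is $1/2$.

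The bumps join to form a $C^q$ function, so $L_q\le n^{-q-1/2}\le L$.

For means in $[1/4,3/4]$, the Bernoulli KL divergence is at most six times the squared difference of the means. Flipping one sign therefore changes the law of the history by at most $24n\epsilon^2\le1/2$ in KL divergence. By Pinsker's inequality, in each episode with a nonzero gap the worse action is played with probability at least $1/4$.

Each block thus contributes $\Omega_q(\sqrt n)$, and the total is $\Omega_q(K/\sqrt n)=\Omega_q(KL^{1/(2q+1)})$.

The same argument with the constant mean $1/2\pm1/(8\sqrt K)$ gives $\Omega(\sqrt K)$ with $L_q=0$. This also covers $n>K$, where $KL^{1/(2q+1)}=O(\sqrt K)$. Taking the worse of the two constructions proves the theorem. ∎

## Appendix E: Proof of Theorem 4

The notation in this appendix is local. Let
$$n=\lfloor K^{2/15}\rfloor,\qquad\epsilon=n^{-3},\qquad m=2\lceil100\ln n\rceil,$$
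with $K$ large enough that $m\ge800$.

**A balanced matrix.** For $\xi\in\{0,1\}^{n\times n}$, call a set $T$ of rows *balanced* on a set $Z$ of columns if every pattern in $\{0,1\}^T$ occurs in at least $100$ columns of $Z$. We fix $\xi$ with the following property.

(B) For every $Z$ of size $m$, any $m/2$ disjoint sets of one or two rows include one that is balanced on $Z$.

For uniformly random $\xi$, Hoeffding's inequality shows that a given set is unbalanced with probability at most $4e^{-m/32}$. Disjoint sets are independent. So (B) fails with probability at most $n^m(4n^2e^{-m/32})^{m/2}<1$. We also set $\xi_{0j}=0$.

**The environments.** Let $B(t,u)=\frac12+\frac18(2tu-u^2)$. There is one state, and rewards are Bernoulli. In environment $i\in\{0,\dots,n\}$ at time $t=k/K$, there are two kinds of actions:

- a *plain* action $u\in\{1/K,\dots,1\}$ has mean $B(t,u)$;
- a *test* action $j\in[n]$ has mean
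$$B(t,j/n)-\epsilon+n\epsilon\,\xi_{ij}(t-j/n)+3\epsilon\mathbb 1\{j=i\}.$$

We call the last term the spike. All means are affine in $k$ and lie in $[1/4,3/4]$. Let $\mathcal F$ consist of these $K(n+1)$ reward functions $f_{i,t}$. Then Assumption 1 holds in every environment.

**Lemma 6.** *At every scale, $\mathcal F$ has eluder dimension $O(\log^{12}K)$.*

*Proof.* Subsequences of a sequence as in Definition 1 have the same property. We may therefore treat the two kinds of actions separately.

On plain actions, every difference of two functions is a multiple of $u$. Each new $u^2$ must then exceed the sum of the earlier ones, which allows $O(\log K)$ points.

Now take a sequence of $M$ test actions $j_1,\dots,j_M$ at scale $\eta$. They are distinct. The witness $g_s=f_{i,t}-f_{i',t'}$ of $j_s$ involves the set of rows $\{i,i'\}\setminus\{0\}$. We pass to a subsequence three times.

1. Either one set of rows repeats $M^{1/3}$ times, or there are at least $M^{2/3}$ distinct sets and the Erdős–Rado sunflower lemma applies. In both cases, $\Omega(M^{1/3})$ of the sets have the form $Y\cup T_s$, with a common core $Y$ and disjoint, possibly empty, petals $T_s$.
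2. At the cost of a constant factor, we ensure that no $j_s$ lies in $Y$, and that each row in $Y$ is constant on the remaining columns $j_s$.
3. By the Erdős–Szekeres theorem, we make the sequence monotone. We treat the increasing case, as the other is symmetric.

The remaining length is $\Omega(M^{1/6})$. We show that it cannot contain $2\lceil\log_2n\rceil+4$ consecutive groups of $m$ points, which proves the lemma.

Suppose it does, and let $x_r$ be the largest point of group $r$. Since $1\le x_r-x_1<n$ for $r\ge2$, some even $r$ satisfies $x_{r+2}-x_1\le2(x_r-x_1)$. Let $Z_1,Z_2,Z_3$ be groups $1$, $r+1$ and $r+2$. Any points $z_a\in Z_a$ satisfy $z_3-z_2\le z_2-z_1$. Hence every affine function $A$ obeys
$$|A(z_3)|\le2|A(z_2)|+|A(z_1)|.\tag{9}$$

Some $j_s\in Z_3$ has a petal $T$ that is balanced on both $Z_1$ and $Z_2$. This is immediate if a petal is empty, and follows from (B) otherwise. For each pattern $\omega\in\{0,1\}^T$, there is an affine function $A_\omega(j)$ that equals $g_s(j)$, apart from spikes, on the remaining columns with that pattern.

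Each of $Z_1,Z_2$ has at least $98$ columns with pattern $\omega$ and no spike. The squares of $g_s$ on them sum to at most $\eta^2$, so one of them has $|A_\omega|\le\eta/9$. By (9), $|A_\omega|\le\eta/3$ on $Z_3$ for every $\omega$.

Since $|g_s(j_s)|>\eta$, the witness has a spike at $j_s$. Thus $i\ne i'$, $j_s\in T$ and $3\epsilon>2\eta/3$. Flipping the bit of $\omega$ in row $j_s$ changes $A_\omega$ by an affine function of slope $\pm\epsilon$. On $Z_3$ this function is at most $2\eta/3<3\epsilon$ in absolute value. But it varies by at least $(m-1)\epsilon$ over $Z_3$, a contradiction. ∎

*Proof of Theorem 4.* Let $\Pr_i$ be the law in environment $i$. In environment $0$ the optimal value is $v_k=\frac12+\frac18(k/K)^2$, and test action $j$ has gap $\epsilon+\frac18(t-j/n)^2$.

Put $c_1=10^{-4}$ and $R=c_1n^4$, and let $a_k$ be the action played. Let $E$ be the event that
$$\overline V_k\ge v_k\ \text{ for all }k\qquad\text{and}\qquad\sum_k\big(\overline V_k-f_{0,k/K}(a_k)\big)\le R.$$

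The windows $W_i=\{k:|k/K-i/n|\le n^{-3/2}\}$, for $i\in[n]$, are disjoint and have at least $n^6/2$ episodes each. On $W_i$, the optimal value in environment $i$ is at least
$$v_k+\big(3-1-\tfrac18-n^{-1/2}\big)\epsilon\ge v_k+\epsilon.$$

Let $E_i$ be the event that $E$ holds and $\overline V_k<v_k+\epsilon$ for some $k\in W_i$. Validity of the upper bounds gives $\Pr_i(E_i)\le0.1$. On $E$, at most $R/(\epsilon n^6/2)=2c_1n$ windows have $\overline V_k\ge v_k+\epsilon$ throughout. Therefore
$$\frac1n\sum_{i=1}^n\Pr\nolimits_0(E_i)\ge(1-2c_1)\Pr\nolimits_0(E).$$

Stop the interaction just before the cumulative gap, measured in environment $0$, would exceed $R$. No stop occurs on $E$, so each $E_i$ is determined by the stopped history. That history has at most $R/\epsilon$ test plays, and $\sum(t-j/n)^2\le8R$ over those plays.

By the chain rule, the KL divergence of its law under $\Pr_0$ from its law under $\Pr_i$, averaged over $i\in[n]$, is at most
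$$6\Big(2n^2\epsilon^2\cdot8R+18\epsilon^2\cdot\frac R{\epsilon n}\Big)=204c_1.$$
Pinsker's and Jensen's inequalities give $(1-2c_1)\Pr_0(E)\le0.1+\sqrt{102c_1}$, so $\Pr_0(E)\le0.21$.

In environment $0$ the upper bounds are valid with probability at least $0.9$. With probability at least $0.69$, they are therefore valid while $E$ fails, and then
$$\sum_k\big(\overline V_k-V_k^{\pi^k}\big)>R=\Omega(K^{8/15}).\qquad∎$$
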